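# Age-Based Packet Acceptance Under Timestomping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a user that receives updates both directly from a source and through a cache whose outgoing link is held by a timestomping adversary. Earlier work on this system schedules the source and lets the user believe every timestamp. We ask which packets the user should accept instead. Time is continuous, the source sends evenly spaced updates, and every $\rho$th update is direct. The adversary is oblivious and cannot alter payloads, but it can set aside $m$ packets for later delivery. The user holds one packet, recognizes repeated payloads, and competes with a user that sees the true timestamps. For $m=0$, the optimal competitive ratio is $1$. For every fixed $\rho$ and $m\ge1$, we find the exact limit of the optimal ratio as the horizon grows. For deterministic users it is $\rho$, the ratio of ignoring the cache. For randomized users it is an explicit constant, which is about $2\sqrt{m\rho}$ when $m\ll\rho$ and is below $\rho$ if and only if $2m<\rho-1$. For every horizon of $n$ updates and every $m\ge 1$, we show that the deterministic and randomized ratios are $\Theta(\min\{\rho,\sqrt{mn}\})$ and $\Theta(\min\{\rho,\sqrt{m\rho},(m^2n)^{1/3}\})$, respectively.

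## I. Introduction

A cache lets a source with little power keep a distant user up to date. Freshness is measured by the age of information, which is the time since the user's packet was generated [1]. A receiver minimizes its age by keeping the packet with the latest timestamp. A timestomping adversary exploits this rule by writing recent timestamps on old packets [2], [3].

Banerjee, Kaswan and Ulukus [4] study this attack when the source has $T_1$ direct updates and $T_2$ cache updates, and the adversary controls the link from the cache to the user. They give upper and lower bounds on the competitive ratio of the source's schedule. Two features shape their model. The user trusts the timestamps on a link that is under attack, and the adversary can send only the packet currently in the cache.

We ask what happens when both sides are less naive. The user may refuse packets, and the adversary may keep a few old ones. Can the cache still be of use if its timestamps mean nothing? The user cannot tell whether any particular packet is fresh. However, every old packet must have occupied the adversary's memory while it aged, so only a few packets can be very old.

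Competitive analysis of age has mostly concerned the transmitter, which chooses whom to serve [5] or when to pay for an update [6]. In [7], timestamps suffer random errors, and the sender's schedule is optimized. The closest work on the receiver side is [8]. It describes the attack of recording a packet and delivering it for the first time much later, which defeats duplicate detection. It also proves that no rule based only on the delivered history can avoid every stale action without refusing current packets. That result concerns a single decision. We bound the adversary's memory and determine the best achievable average age. Bounded storage has also been used for cryptographic timestamping [9], although our user needs no protocol with the source. To our knowledge, the acceptance problem studied here has not been posed before.

In this paper, we fix the source to the evenly spaced schedule and let $\rho=1+T_2/(T_1+1)$ be an integer. The user holds one packet and recognizes repeats, and the adversary is oblivious. We first give a policy that accepts a new packet with probability inversely proportional to the number of update periods left before the next direct update. We then show that this policy is exactly optimal as the horizon grows. In the same limit, a single stored packet makes the cache worthless to every deterministic user. For example, with $\rho=100$ and one stored packet, the limiting deterministic ratio is $100$, while our policy has ratio at most $22$. Finally, we find both ratios up to absolute constants for every finite horizon. Our decision maker and benchmark differ from those of [4], so these are not bounds on the source's ratio studied there.

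## II. System Model and Problem Formulation

Let $n=T_1+T_2+1$ and $N=T_1+1$, and assume that $\rho=n/N\ge2$ is an integer. Time is continuous and runs over $[0,n)$. Slotted time is discussed in Section III-C. At each integer time $s$, the source generates packet $s$. If $\rho$ divides $s$, the packet goes directly to the user. Otherwise, it overwrites the cache, which is initially empty. Transmissions are instantaneous. As noted in [4], even spacing is optimal when there is no adversary.

We call $[s,s+1)$ a *section* and $s \bmod \rho$ its *position*. A *frame* is an interval $[k\rho,(k+1)\rho)$, so there are $N$ frames. For positions, $[a,b]$ denotes $\{a,\dots,b\}$, which is empty if $a>b$.

The adversary has $m$ memory cells, initially empty. At any time, it may copy the cached packet into a cell, overwriting that cell. It may also send the user the cached packet or the content of a cell, with any timestamp. It cannot create or alter payloads. At integer times, the source acts first. The adversary is oblivious: it knows the user's policy, but fixes its finite list of actions $\sigma$ in advance. The adversary of [4] has $m=0$.

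The user has a clock and knows $n$, $\rho$ and $m$. For each arrival, it sees the link, the claimed timestamp, and which earlier arrivals had the same payload. The last ability models a log of payload fingerprints. Payloads are distinct and reveal nothing else about generation times. The user holds one packet and always accepts direct updates. Its policy $\pi$ decides, on each other arrival, whether to replace the held packet.

Let $v(t)$ be $t$ minus the true generation time of the held packet, and define
$$
V^{\pi,\sigma}=\int_0^n\mathbb E[v(t)]\,dt,\qquad c^\pi=\sup_\sigma\frac{V^{\pi,\sigma}}{V^{o,\sigma}}. \tag{1}
$$
Here $o$ is the offline optimal policy, which keeps the truly freshest packet received. We drop $\sigma$ when it is clear. Let $c_{\rm det}$ and $c_{\rm ran}$ be the infima of $c^\pi$ over deterministic and randomized policies. We always have $V^o\ge n/2$, and ignoring the cache costs $n\rho/2$. Thus,
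$$
1\le c_{\rm ran}\le c_{\rm det}\le\rho. \tag{2}
$$

If the packet held at time $t$ was generated at $g$ and arrived at $d$, then
$$
v(t)=(t-\lfloor t\rfloor)+(\lfloor t\rfloor-\lfloor d\rfloor)+(\lfloor d\rfloor-g). \tag{3}
$$
The first term integrates to $n/2$. We call the second term the *lag* and the third the *staleness*. The user observes the lag, but not the staleness.

## III. Algorithms and Analysis

In each section of nonzero position, we call the first arrival with an unseen payload, if there is one, the *candidate* of that section.

We consider the following policy $\hat\pi$, with a parameter $h\ge0$. At the start of each frame, the user sets a counter to a uniform random number in $[0,1)$. When a candidate arrives at position $j$, the user adds $h/(\rho-j)$ to the counter. It accepts the candidate if the integer part of the counter increases. It rejects all other packets from the adversary. This way of correlating random decisions is systematic sampling [10].

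For $X\subseteq[1,\rho-1]$, define
$$
w(X)=\sum_{j\in X}\frac1{\rho-j},\qquad \phi(X)=\big(1-h\,w(X)\big)^+. \tag{4}
$$
The fractional part of the counter is uniform before every candidate. Hence, consecutive candidates of a frame, with position set $X$, are all rejected with probability $\phi(X)$. Define
$$
F(h)=\sum_{1\le a\le b<\rho}\phi([a,b]),\qquad
C=\min_{h\ge0}\Big\{1+2mh+\frac{2F(h)}{\rho}\Big\}. \tag{5}
$$
The minimum exists because $F$ is continuous and vanishes for $h\ge\rho-1$. We will show that $\hat\pi$ is $C$-competitive when $h$ attains this minimum.

The first lemma bounds the staleness by the counting argument behind Little's law [11]. Let $d(t)$ be the arrival time of the latest direct update or candidate, and let $\lambda(t)=\lfloor t\rfloor-\lfloor d(t)\rfloor$.

**Lemma 1.** *Fix $\sigma$.*

*(a) Suppose that the user accepts only direct updates and candidates, and holds candidate $i$ for expected time $H_i$. Then the expected integral of the staleness is at most $n$ times the sum of the $m$ largest $H_i$.*

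*(b) The age under $o$ is at least $t-\lfloor d(t)\rfloor$. In particular, $V^o\ge n/2+\int_0^n\lambda(t)\,dt$.*

**Proof:** For an integer $s\in[1,n-1]$, let $X_s$ be the set of candidates that are generated before $s$ and arrive at or after $s$. If the cache is overwritten at $s$, all these packets must then be in cells, so $|X_s|\le m$. Otherwise, section $s$ has no candidate and the cache is overwritten at $s+1$, so $X_s\subseteq X_{s+1}$ and again $|X_s|\le m$. The staleness of a candidate equals the number of sets $X_s$ that contain it. The expected integral is therefore $\sum_s\sum_{i\in X_s}H_i$, which proves (a).

For (b), suppose that the packet held by $o$ at time $t$ first arrived in section $s$. It was generated no later than $s$. By the time it arrived, section $s$ had a direct update or a candidate. Hence, $s\le\lfloor d(t)\rfloor$. ∎

The main difficulty is the lag, since the adversary can omit or delay candidates in any pattern. The next lemma gives the estimate that we need for this. Let $\nu$ be the number of nonempty intervals $I\subseteq[1,\rho-1]$ with $h\,w(I)<1$, and put
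$$
f_l=\phi([1,l]),\qquad y_j=\sum_{b=j}^{\rho-1}\phi([j,b]).
$$
Thus, $y_1=\sum_{l=1}^{\rho-1}f_l$ and $y_\rho=0$.

**Lemma 2.** *We have $y_1\le2\nu/\rho$. Moreover, for $1\le i<j\le\rho$,*
$$
f_1+\dots+f_{i-1}+y_j\le 2\nu/\rho. \tag{6}
$$

**Proof:** First, we compare $y_j$ with $y_1$. For $1\le l\le r$, let $w_{l,r}=\frac1r+\dots+\frac1{r-l+1}$ and $Y_r=\sum_{l=1}^r(1-hw_{l,r})^+$, so that $y_j=Y_{\rho-j}$. We have $w_{l+1,r+1}=w_{l,r}+\frac1{r+1}$ and $w_{l,r+1}=w_{l,r}+\frac1{r+1}-\frac1{r+1-l}$. Therefore,
$$
w_{l,r}=\frac{l}{r+1}\,w_{l+1,r+1}+\frac{r+1-l}{r+1}\,w_{l,r+1}.
$$
This is the classical recurrence for expected order statistics [12], in the exponential case. Applying the convex function $x\mapsto(1-hx)^+$ and summing over $l$ gives $Y_r\le\frac r{r+1}Y_{r+1}$. Hence, for $j>i$,
$$
y_j\le\frac{\rho-j}{\rho-1}\,y_1\le\frac{\rho-i-1}{\rho-1}\,y_1. \tag{7}
$$

Next, we show that
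$$
\max\Big\{\sum_{l}f_l,\ \ \sum_{l<i}f_l+\frac{\rho-i-1}{\rho-1}\sum_l f_l\Big\}\le\frac2\rho\sum_l(\rho-l)f_l. \tag{8}
$$
Both inequalities are linear in $(f_l)$, and this sequence is nonnegative and nonincreasing. It thus suffices to check them when $f$ is the indicator of $[1,k]$, with $1\le k\le\rho-1$. The right side is then $2k-k(k+1)/\rho$, which is at least $k$. The second expression on the left is $\min\{k,i-1\}+k(\rho-i-1)/(\rho-1)$. As a function of real $i$, it is largest at $i=k+1$, where it equals $2k-k(k+1)/(\rho-1)$. This proves (8).

Finally, fix $l$ with $f_l>0$. For $1\le a\le\rho-l$, the interval $I$ of $l$ positions that ends at $\rho-a$ satisfies, term by term,
$$
w(I)=\sum_{k=0}^{l-1}\frac1{a+k}\le\frac{\rho-l}{a}\,w([1,l]).
$$
So $h\,w(I)<1$ whenever $a>(1-f_l)(\rho-l)$. At least $(\rho-l)f_l$ values of $a$ qualify. Thus, $\sum_l(\rho-l)f_l\le\nu$, and the lemma follows from (7) and (8). ∎

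In the next lemma, we show that an irregular arrival pattern can hurt $\hat\pi$ only in proportion to how much it hurts $o$.

**Lemma 3.** *Fix $\sigma$ and a frame, and let $G$ be the integral of $\lambda$ over the frame. Under $\hat\pi$, the expected integral $\Lambda$ of the lag over the frame satisfies*
$$
\Lambda\le F(h)+(1+2\nu/\rho)\,G.
$$

**Proof:** Let $S=\{s_1<\dots<s_q\}$ be the positions that have a candidate. For $j\in S$, let $\delta_j\in[0,1)$ be the time from the start of the section to its candidate. Put $\delta_j=1$ for the other $j\in[1,\rho-1]$.

The lag at position $j$ counts the $a\in[1,j]$ for which nothing has yet been accepted at positions $a,\dots,j$. During the first $\delta_j$ time units of the section, its expectation is
$$
\ell_j=\sum_{a=1}^j\phi(S\cap[a,j-1]).
$$
Afterwards, it is $\sum_{a=1}^j\phi(S\cap[a,j])$. The two sums agree if $j\notin S$. With $\Phi(X)=\sum_{1\le a\le b<\rho}\phi(X\cap[a,b])$, we obtain
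$$
\Lambda\le\Phi(S)+\sum_{j\in S}\delta_j\ell_j.
$$

Now start from the set $[1,\rho-1]$, where $\Phi$ equals $F(h)$, and delete the positions outside $S$ from left to right. Writing $S_a=S\cap[a,j-1]$, the deletion of $j$ raises $\Phi$ by
$$
\sum_{a=1}^j\sum_{b=j}^{\rho-1}\Big[\phi(S_a\cup[j+1,b])-\phi(S_a\cup[j,b])\Big].
$$
For $b<\rho-1$, we have $w([j,b])\le w([j+1,b+1])$. So each subtracted term is at least the next added term, and the inner sum is at most $\phi(S_a)$. The deletion therefore costs at most $\ell_j$, which gives
$$
\Lambda\le F(h)+\sum_{j=1}^{\rho-1}\delta_j\ell_j. \tag{9}
$$

Put $s_0=0$, $s_{q+1}=\rho$ and $\delta_\rho=0$. For $1\le i\le q+1$, let gap $i$ be $[s_{i-1}+1,s_i]$, and let $z_i=s_i-s_{i-1}-1$. The $\delta_j$ in this gap sum to $z_i+\delta_{s_i}$, and its contribution to $G$ is
$$
G_i=\binom{z_i+1}{2}+\delta_{s_i}(z_i+1).
$$
For $l<i$, let $K_{li}=\phi(\{s_l,\dots,s_{i-1}\})$. For $j$ in gap $i$, grouping the terms of $\ell_j$ by the gap of $a$ gives $\ell_j=j-s_{i-1}+\sum_{l<i}(z_l+1)K_{li}$. Hence,
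$$
\sum_j\delta_j\ell_j=G+\sum_{l<i}K_{li}\,(z_i+\delta_{s_i})(z_l+1). \tag{10}
$$

For nonnegative integers $z$ and $z'$,
$$
\binom{z+1}2+\binom{z'+1}2-z(z'+1)=\frac{(z-z')(z-z'-1)}2\ge0.
$$
Taking $z'=z_l$ and interpolating linearly between $z=z_i$ and $z=z_i+1$ gives
$$
(z_i+\delta_{s_i})(z_l+1)\le G_i+\binom{z_l+1}2\le G_i+\mathbb 1_{\{z_l\ge1\}}G_l.
$$
Thus, (10) is at most
$$
\sum_iG_i\Big(1+\sum_{l<i}K_{li}+\mathbb 1_{\{z_i\ge1\}}\sum_{l>i}K_{il}\Big). \tag{11}
$$

The weight of a position increases with the position. Therefore, $\sum_{l<i}K_{li}\le f_1+\dots+f_{i-1}\le y_1$ and $\sum_{l>i}K_{il}\le y_{s_i}$. Also, $z_i\ge1$ implies $s_i>i$. By Lemma 2, every bracket in (11) is at most $1+2\nu/\rho$. Substituting in (9) completes the proof. ∎

**Theorem 1.** *Let $m\ge0$, and let $h$ attain the minimum in (5). Then $\hat\pi$ is $C$-competitive for every $N\ge1$.*

**Proof:** The right derivative of the objective in (5) is nonnegative at $h$. This means that
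$$
\rho m\ge\sum_{I:\,h\,w(I)<1}w(I),
$$
where $I$ ranges over nonempty intervals. Multiplying by $h$ and adding $F(h)$ gives $F(h)+\rho mh\ge\nu$. Hence, $1+2\nu/\rho\le C$.

A candidate at position $j$ is accepted with probability at most $h/(\rho-j)$, and is then held for at most $\rho-j$ time units. So $H_i\le h$ for every candidate. By (3) and Lemmas 1 and 3,
$$
V^{\hat\pi}\le\frac n2+NF(h)+C\int_0^n\lambda\,dt+nmh
=C\Big(\frac n2+\int_0^n\lambda\,dt\Big)\le C\,V^o.\qquad∎
$$

For $m=0$, the choice $h=\rho-1$ gives $C=1$. Thus, a careful user loses nothing to the forged timestamps of an adversary without memory. The next lemma evaluates $C$ for $m\ge1$.

**Lemma 4.** *We have $C=\rho$ if $2m\ge\rho-1$, and $C<\rho$ otherwise. If $1\le m<\rho/2$, then $|C-\gamma\rho|\le2$, where $\gamma\in(0,1)$ solves*
$$
\gamma+(1-\gamma)\ln(1-\gamma)=2m/\rho. \tag{12}
$$
*Consequently, for $m\ge1$, we have $C\le2\sqrt{m\rho}+2$, and $C=(2+o(1))\sqrt{m\rho}$ as $m/\rho\to0$.*

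**Proof:** The objective in (5) is convex and equals $\rho$ at $h=0$. Position $j$ lies in $j(\rho-j)$ intervals, so $\sum_Iw(I)=\binom\rho2$. The right derivative at $0$ is thus $2m-(\rho-1)$, which proves the first claim.

For $h>0$, let $\chi(u)=(1+h\ln u)^+$, which increases from $0$ to $1$ on $[0,1]$. Its integral is $\psi(h)=1-h+he^{-1/h}$. We have
$$
\ln\frac{r+1}a\le\sum_{k=a}^r\frac1k\le\ln\frac r{a-1},
$$
where the right side is infinite for $a=1$. Comparing $Y_r$ with Riemann sums of $\chi$ gives $r\psi-1\le Y_r\le(r+1)\psi$. Since $F=\sum_{r=1}^{\rho-1}Y_r$, the objective in (5) is within $2$ of the convex function $\rho\psi(h)+2mh$.

With $\gamma=1-e^{-1/h}$, the stationarity condition for this function is (12), and its value there is $\rho(\psi-h\psi')=\gamma\rho$. The left side of (12) equals $\sum_{k\ge2}\gamma^k/(k(k-1))$. So $\gamma\le2\sqrt{m/\rho}$, with asymptotic equality as $m/\rho\to0$. If $m\ge\rho/2$, then $C=\rho\le2\sqrt{m\rho}$. ∎

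### A. Matching Lower Bounds for a Long Horizon

We call an adversary *plain* if it sends only at cache update times, at most one packet each time, always with an unseen payload and the current timestamp. The user's observations are then determined by the set of arrival times. We may therefore choose these times first, and decide afterwards which arrivals carry old packets.

**Theorem 2.** *Fix $\rho\ge2$ and $m\ge1$. Then*
$$
\lim_{N\to\infty}c_{\rm ran}=C,\qquad \lim_{N\to\infty}c_{\rm det}=\rho.
$$

**Proof:** The upper bounds are Theorem 1 and (2). For the lower bounds, fix any policy $\pi$ and $\epsilon>0$. Let $N>m$ and $M=\lceil\sqrt N\rceil$. We construct a plain adversary.

First, we choose the arrival times. In the first $m$ frames, the adversary sends nothing and fills its cells with distinct packets. We treat the later frames in order. Given the arrival times so far, let $q_j$ be the probability that $\pi$ accepts at position $j$ if a packet arrives at every position of the frame. Define the *exposure* of the frame as
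$$
h=\max_j q_j(\rho-j),
$$
and its *level* as $\lfloor h/\epsilon\rfloor$. There are at most $\lceil\rho/\epsilon\rceil$ levels.

Every $M$th frame of each level is made a *trap*. In a trap, packets arrive at every position up to one that attains the maximum, and then stop. By causality, the last arrival of a trap is held for expected time exactly $h$. All other frames after the first $m$ are *full*, with an arrival at every position. In a full frame, the union bound shows that nothing is accepted in $[a,b]$ with probability at least $(1-h\,w([a,b]))^+$. The expected integral of the lag is thus at least $F(h)$.

Next, we choose the packets. Within each level, label the traps $1,\dots,m$ cyclically. Call a trap a *record* if its exposure is strictly larger than that of every later trap with the same label. As the last arrival of a record with label $i$, the adversary sends the content of cell $i$. It then copies the current, unsent, cached packet into that cell. Every other arrival is the current cached packet. No payload is sent twice, and the construction does not use the outcomes of the user's coins.

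Let $\theta_i(t)$ be the largest exposure of a trap with label $i$ whose last arrival is after $t$, or $0$ if there is no such trap. If there is one, the next record with label $i$ has exposure $\theta_i(t)$. For $t\ge m\rho$, the packet in cell $i$ is delivered at that record. Its staleness is at least the time it spent in the cell. Hence, the expected integral of the staleness is at least
$$
\sum_{i=1}^m\int_{m\rho}^n\theta_i(t)\,dt. \tag{13}
$$

Call a frame *good* if it is full and at least $mM$ later frames have its level. These later frames include a trap of every label. So $\theta_i(t)\ge h-\epsilon$ for all $i$ throughout a good frame of exposure $h$. By (3) and (13), such a frame contributes at least
$$
\frac\rho2+F(h)+\rho m(h-\epsilon)\ge\frac\rho2(C-2m\epsilon) \tag{14}
$$
to our lower bound on $V^\pi$.

At most $m+N/M+mM\lceil\rho/\epsilon\rceil$ frames are not good. This is $o(N)$, uniformly in $\pi$. The policy $o$ pays $\rho/2$ in a full frame and at most $\rho^2/2$ in any frame. Thus, $\liminf_N c_{\rm ran}\ge C-2m\epsilon$.

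If $\pi$ is deterministic, then $h$ is an integer, and $\pi$ rejects at all positions $1\le j<\rho-h$ of a full frame. The lag then integrates to at least $\binom{\rho-h}2\ge\binom\rho2-\rho h$. Using this in place of $F(h)$ in (14), and using $m\ge1$, a good frame contributes at least $\frac\rho2(\rho-2m\epsilon)$. Letting $\epsilon\to0$ proves both claims. ∎

### B. Competitive Ratios for Every Horizon

Over a short horizon, stored packets cannot become very old, and the user can do better. The next theorem shows by how much.

**Theorem 3.** *For all $m\ge1$, $\rho\ge2$ and $N\ge1$, with absolute implied constants,*
$$
c_{\rm det}=\Theta\big(\min\{\rho,\sqrt{mn}\}\big),\qquad
c_{\rm ran}=\Theta\big(\min\{\rho,\sqrt{m\rho},(m^2n)^{1/3}\}\big).
$$
*The lower bound on $c_{\rm ran}$ holds even if the user stores all received packets and switches freely among them.*

**Proof:** We begin with the upper bounds. The terms $\rho$ and $\sqrt{m\rho}$ follow from (2), Theorem 1 and Lemma 4. For the other terms, let $\pi_k$ number the candidates in order of arrival and accept those in one uniformly random residue class modulo $k$.

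Direct updates and candidates cut $[0,n)$ into pieces of lengths $x_1,x_2,\dots$. By Lemma 1(b), $\sum_i x_i^2\le2V^o$. The policy holds each packet for at most $k$ consecutive pieces. By the Cauchy–Schwarz inequality, the time since the held packet arrived integrates to at most $\frac k2\sum_i x_i^2\le kV^o$. The first two terms of (3) exceed this time by less than $1$, which adds at most $n\le2V^o$.

Each candidate is accepted with probability $1/k$, so Cauchy–Schwarz also gives $H_i\le\sqrt{2V^o/k}$. By Lemma 1(a) and $V^o\ge n/2$,
$$
c^{\pi_k}\le k+2+2m\sqrt{n/k}.
$$
Taking $k=\lceil(m^2n)^{1/3}\rceil$ gives $c_{\rm ran}\le3(m^2n)^{1/3}+3$. The policy $\pi_1$ is deterministic, and its holding times are distinct pieces. Any $m$ of them sum to at most $\sqrt{2mV^o}$, which gives $c_{\rm det}\le3+2\sqrt{mn}$.

For the lower bounds, we may assume that $m\le\rho/8$. Indeed, the case $\rho<8$ follows from (2). If $\rho\ge8$ and $m>\rho/8$, the adversary uses only $\lfloor\rho/8\rfloor$ cells, for which both minima are still at least $\rho/16$.

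Both lower bounds use plain adversaries of the following form. Call the second half of a frame *late* if it lies in $[n/2,n)$. There are at least $N/2$ late halves. The adversary withholds and stores packets $1,3,\dots,2m-1$, which have age at least $n/4$ during the late halves. Some arrivals in the late halves are *marked*. After a marked arrival at time $s$, nothing is sent before $s+x$, where $x\ge1$ is an integer. A packet is sent at all remaining cache update times. Only marked arrivals may carry stored packets, and no two successive marked arrivals both do. Every other arrival carries the current packet.

Suppose that there are $Z$ marked arrivals. The age under $o$ is below $2x$ in the $Z$ intervals $[s,s+x)$, and below $2$ elsewhere. Thus,
$$
V^o\le2n+2Zx^2. \tag{15}
$$
As in Yao's method [13], we place the stored packets at random. We then bound $\mathbb E[V^\pi]$ from below, so that some fixed placement meets the bound.

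*Randomized policies.* Set
$$
x=\Big\lfloor\min\Big\{\Big(\frac\rho{8m}\Big)^{1/2},\Big(\frac n{8m}\Big)^{1/3}\Big\}\Big\rfloor,\qquad D=mx^2,\qquad J=\Big\lfloor\frac n{8mx^3}\Big\rfloor.
$$
Then $x,J\ge1$ and $D\le\rho/8$. Each late half contains at least $\rho/(4D)$ disjoint windows $[s,s+D)$ with integer $s$. In total, there are at least $n/(8D)\ge J$ such windows. Choose $J$ of them, and mark the times $s,s+x,\dots,s+D-x$ in each. Then $Z=Jmx$, and (15) gives $V^o\le3n$.

Number the marked arrivals in order, and pick a uniformly random residue class modulo $2Jx$. The arrivals in this class carry distinct stored packets. There are at most $\lceil m/2\rceil$ of them, and no two are successive.

Which arrival the user holds at a given time is independent of the residue. In the second half of a window, the user holds either a packet that arrived before the window or a marked arrival. In the first case, its age is at least $D/2$. In the second case, its conditional expected age is at least $(n/4)/(2Jx)\ge D$. Hence,
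$$
\mathbb E[V^\pi]\ge JD^2/4\ge nmx/64.
$$
So $c^\pi\ge mx/192$, while $mx\ge\frac16\min\{\sqrt{m\rho},(m^2n)^{1/3}\}$. This argument does not use the size of the user's buffer.

*Deterministic policies.* Set $D=\lfloor\rho/4\rfloor$ and $x=\lfloor\min\{\rho/4,\sqrt{n/m}\}\rfloor$, so that $1\le x\le D$. In each late half, ending at time $e$, take the window $[e-2D,e-D)$. Simulate $\pi$, and mark the first $m$ arrivals that it accepts inside windows, or all of them if there are fewer. The silence after each marked arrival ends before the frame does. By (15), $V^o\le4n$. A fair coin decides whether the odd-numbered or the even-numbered marked arrivals carry stored packets.

If $Z=m$, each marked arrival is held for time at least $x$, with expected age at least $n/8$. Then $\mathbb E[V^\pi]\ge nmx/8$.

If $Z<m$, every arrival accepted inside a window is marked. The expected age in the second half of each window is then at least $\min\{D/2,n/8\}=D/2$. So $\mathbb E[V^\pi]\ge ND^2/8\ge n\rho/512$.

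Since $mx\ge\frac18\min\{\rho,\sqrt{mn}\}$, both cases give the claimed bound. ∎

### C. Role of the Modeling Assumptions

First, the failure of deterministic policies is due to the user's single buffer. Let $m\ge1$, and suppose that the user can keep the last direct packet as well as the latest candidate of the frame. Fix an integer $1\le h\le\rho$. Let the user rely on the candidate while $\lambda(t)<h$, and on the direct packet otherwise, in the manner of a lease [14]. The lag is at most $(\rho/h)\lambda(t)$, and no candidate is used for longer than $h$. The proof of Lemma 1 still applies, and gives the ratio $\max\{1+2mh,\rho/h\}$. For $h=\lceil\sqrt{\rho/(2m)}\rceil$, this is at most $\sqrt{2m\rho}+2m+1$. By Theorem 3, this order is optimal for any buffer size when $m\le\rho$ and the horizon is long.

Second, recognizing repeats is necessary. Without it, the user cannot tell an adversary that sends the current packet at every cache update from one that sends packet $1$ every time. The latter needs only one cell. Let $\tau$ be the expected time for which the user holds a packet from the adversary. Against the replaying adversary, $V^\pi\ge\tau^2/2$ and $V^o\le n\rho/2$, so $c^\pi\le\rho$ forces $\tau\le\rho\sqrt n$. Against the other adversary, $V^\pi\ge n\rho/2-\rho\tau$ and $V^o=n/2$. Hence, every policy, even a randomized one, has $c^\pi\ge\rho-2\rho^2/\sqrt n$.

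Third, consider the slotted time of [4], with a horizon of $T$ slots and an integer number $L=T/n$ of slots per section. The average age in slots is $LV/n+\frac12$. All our upper bounds therefore carry over. Our lower bound adversaries act only at update times, so the lower bounds lose at most a factor $1+1/L$, and Theorem 3 still holds. The proof of Theorem 2 shows that the deterministic limit is exactly
$$
\frac{\rho L+1}{L+1}=\Big(\frac{1+T_1+T}{1+T_1+T_2+T}\Big)\Big(1+\frac{T_2}{T_1+1}\Big).
$$
This is the expression that appears in [4, Theorem 1] as an upper bound for the source's problem. We claim the exact randomized constant $C$ only in continuous time.

## IV. Conclusion

We studied how a user with one buffer, which recognizes repeats, should treat packets from an oblivious timestomping adversary when the source updates at even intervals. If the adversary has no memory, forged timestamps cost the user nothing. If it can store even one packet, then over a long horizon no deterministic policy has a better competitive ratio than ignoring the cache. Randomization makes the cache useful again exactly when $2m<\rho-1$, and a single randomly initialized counter attains the optimal limiting ratio. We also found the order of both ratios for every finite horizon. The exact finite-horizon constants, and the joint design of the source's schedule and the user's policy, remain open.
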